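\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\normL}[2]{\|#1\|_{L^2(#2)}}
\newcommand{\Bh}{B_{\mathrm{hybrid}}}
\newcommand{\Br}{B_{\text{\rm RAS-imp}}}
\newcommand{\Rt}{\tilde{R}_i^T}

\title{A Short Proof of the Contraction Theorem for the Edge Multiscale Hybrid Schwarz Preconditioner for Helmholtz Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the contraction theorem of Fu, Gong, Li and Wang for the edge multiscale space based hybrid Schwarz (EMs-HS) method. The theorem concerns lowest-order finite elements for the Helmholtz impedance problem on a convex polygon or polyhedron. It assumes subdomains of diameter at most $c_0/k$ with $c_0$ small, generous overlap, a grid spacing $h$ with $k^{-3}\lesssim h\lesssim k^{-3/2}$, and edge spaces of a prescribed level that are nested in the fine trace spaces. We observe that these hypotheses force the edge spaces to contain all fine traces. The coarse space therefore contains the whole error left by the local solves, and it remains to show that the coarse problem is solvable. We deduce this from Friedrichs' inequality and the solvability of the fine problem, with no approximation estimates. Under the same hypotheses the argument gives a stronger conclusion: the error transfer operator is zero. Levels below the prescribed one are not treated.
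\end{abstract}

\section{Introduction}

Finite element discretizations of the Helmholtz equation at a large wavenumber $k$ produce large indefinite linear systems, for which overlapping Schwarz methods are natural parallel preconditioners. The one-level restricted additive Schwarz method with local impedance conditions (RAS-imp) is analyzed in \cite{GGGLS,GGS}. It couples only neighboring subdomains, so a coarse space is added when the subdomains are numerous. One must then show that the indefinite coarse problem is solvable, and that the coarse space approximates the error left by the local solves. Such two-level theories exist, under resolution conditions, for spectral coarse spaces \cite{HuLi,MASZ} and for localized orthogonal decomposition \cite{LXZZ}. A general framework is given in \cite{GS}.

Fu, Gong, Li and Wang \cite{FGLW} proposed the EMs-HS preconditioner. Its coarse space is built from discrete Helmholtz harmonic extensions of boundary data, prescribed on a dyadic grid of level $\ell$ on each edge or face of a subdomain. The fine mesh is required to refine these grids. Their main result \cite[Theorem 6]{FGLW} assumes a convex domain, a maximal subdomain diameter $\bar d=c_0k^{-1}$ with $c_0$ small, an overlap $\delta\gtrsim\bar d$, a mesh size $h\lesssim k^{-3/2}$, and the level
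\begin{equation}\label{eq:level}
\ell=\min\left\{2\lceil\log_2\bar d^{-1}\rceil,\ \lfloor\log_2(\bar d/h)\rfloor\right\}.
\end{equation}
(We have corrected a misprinted sign; see Remark \ref{rem:compare}.) It states that for every $\rho\in(0,1)$ there are $k_0$ and $C$ such that the error transfer operator satisfies $\|I-\Bh A\|\le\rho$ whenever $k>k_0$ and $h\ge Ck^{-3}$. The proof uses very weak solutions and their finite element approximation, $H^2$-regularity, a discrete Caccioppoli inequality, a stability bound for the local solves, and the Schatz argument \cite{Schatz}. The subsequent paper \cite{FGLL} reaches lower levels for a different preconditioner, with modified local problems and coarse basis functions. Its analysis also rests on regularity, approximation and duality estimates.

In this work, we prove in Theorem \ref{thm:main} that $I-\Bh A=0$ under the hypotheses just listed, with $C=k_0=1$. There are three steps. First, the error after one RAS-imp step lies in the space $V^\partial$ obtained by gluing all local discrete Helmholtz harmonic functions. Second, when $h\ge k^{-3}$ the minimum in \eqref{eq:level} equals its second entry, and at that level the coarse space is all of $V^\partial$ (Lemma \ref{lem:complete}). Third, every function that is orthogonal to $V^\partial$ for the Helmholtz form is a stable sum of local bubble functions, so it satisfies a Friedrichs inequality on the scale $\bar d$ (Lemma \ref{lem:key}). For small $k\bar d$, this shows that the coarse operator has no kernel. Apart from textbook inequalities, the only result we quote is the solvability of the fine problem.

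Several of the ingredients are known. The first step is due to Hu and Li \cite[Lemma 4.1 of the preprint]{HuLi}, and we repeat its short proof. The principle that a coarse space containing the entire one-level error gives a direct solver appears, for definite problems, in the work of Gander and coauthors on complete and optimal coarse spaces \cite{GHS,GLR,GanderSong}. That the edge spaces become complete at the top level is noted in \cite[Remark 3]{FGLW}. Lemma \ref{lem:key} is a dual form of the bubble estimate used within the Schatz argument in \cite{HuLi} and \cite[Lemma 11]{FGLW}, and deriving definiteness on a complement of the coarse space from a Poincar\'e-type inequality is familiar from \cite{Peterseim}. Our contribution is to observe that the whole parameter range of \cite[Theorem 6]{FGLW} lies at the top level, and to give a direct argument there.

Sections \ref{sec:fem}--\ref{sec:coarse} recall the discretization, the preconditioner and the coarse space of \cite{FGLW}, together with their elementary properties. Section \ref{sec:conv} contains the convergence proof. All spaces are complex, and a prime denotes the space of conjugate linear functionals. For $D\subset\Omega$ we write
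\[
\|v\|_{V(D)}^2:=\normL{\nabla v}{D}^2+k^2\normL{v}{D}^2,\qquad \|v\|_V:=\|v\|_{V(\Omega)},
\]
and operator norms are induced by $\|\cdot\|_V$. Constants, including those hidden in $\lesssim$, are independent of $k$, $h$, $\bar d$, $\delta$, $\ell$ and the number of subdomains.

\section{The Helmholtz problem and its discretization}\label{sec:fem}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polygon or polyhedron, and let $k\ge1$. The equation $-\Delta u-k^2u=f$ with the boundary condition $\partial_nu+\mathrm iku=g$ is associated with the form
\[
a(u,v):=\int_\Omega\left(\nabla u\cdot\nabla\bar v-k^2u\bar v\right)\mathrm dx+\mathrm ik\int_{\partial\Omega}u\bar v\,\mathrm ds .
\]
By definition,
\begin{equation}\label{eq:garding}
\|v\|_V^2=\Re a(v,v)+2k^2\normL{v}{\Omega}^2 .
\end{equation}

Let $V_h$ be the space of continuous piecewise linear functions on a conforming, shape-regular and quasi-uniform simplicial mesh $\mathcal T_h$. We also allow multilinear elements on a uniform Cartesian grid, which match the tensor-product face spaces of \cite{FGLW} when $d=3$. As in the experiments of \cite{FGLW}, the mesh size $h$ is the grid spacing, that is, the smallest distance between two nodes; see also Remark \ref{rem:compare}. Define $A:V_h\to V_h'$ by $\langle Au,v\rangle:=a(u,v)$.

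\begin{theorem}[Solvability of the fine problem]\label{thm:fine}
There is a constant $C_0>0$, depending only on $\Omega$ and the regularity of the mesh, such that $A$ is invertible whenever $h^2k^3\le C_0$.
\end{theorem}

For linear elements this is a result of Wu \cite{Wu}, which is also the one quoted in \cite{FGLW}. For Cartesian grids it follows from the next remark.

\begin{remark}[Translation invariant meshes]\label{rem:lattice}
Suppose that $\mathcal T_h$ is part of a mesh of $\mathbb R^d$ whose nodes form a lattice and which is invariant under the lattice translations. Then $A$ is invertible for all $k$ and $h$, by discrete unique continuation in the spirit of \cite{BSTV}. Indeed, if $Au=0$, then $\Im a(u,u)=0$ gives $u=0$ on $\partial\Omega$. The zero extension of $u$ therefore satisfies $\int_{\mathbb R^d}(\nabla u\cdot\nabla\varphi-k^2u\varphi)\,\mathrm dx=0$ for every nodal basis function $\varphi$ of the infinite mesh. This says that the convolution of the nodal values of $u$ with a finite stencil vanishes. The stencil is nonzero, since its entries sum to $-k^2\int\varphi\,\mathrm dx$. A product of nonzero Laurent polynomials is nonzero, so $u=0$.
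\end{remark}

\section{The hybrid Schwarz preconditioner}\label{sec:schwarz}

Let $\Omega_1,\dots,\Omega_N\subset\Omega$ be open subdomains whose closures are unions of elements and cover $\overline\Omega$. Each point belongs to at most $\Lambda$ of them, for a fixed number $\Lambda$. Write $\bar d$ for the largest diameter and $\delta$ for the smallest overlap. The partition of unity $\{\chi_i\}_{i=1}^N\subset V_h$ satisfies
\begin{equation}\label{eq:chi}
\sum_{i=1}^N\chi_i=1,\qquad 0\le\chi_i\le1,\qquad \operatorname{supp}\chi_i\subset\overline\Omega_i,\qquad \|\nabla\chi_i\|_{L^\infty(\Omega)}\le C_{\mathrm G}\delta^{-1}.
\end{equation}

\begin{assumption}[Small subdomains with generous overlap]\label{ass}
We have $k\bar d\le\frac12$, and $\bar d\le C_{\mathrm{ov}}\delta$ for a fixed constant $C_{\mathrm{ov}}$.
\end{assumption}

This assumption is in force from now on. It follows from the hypotheses of Theorem \ref{thm:main}.

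\subsection{Local problems}

Let $V_{h,i}:=V_h|_{\overline\Omega_i}$, and define $a_i(\cdot,\cdot)$ and $A_i:V_{h,i}\to V_{h,i}'$ by
\[
\langle A_iu,v\rangle=a_i(u,v):=\int_{\Omega_i}\left(\nabla u\cdot\nabla\bar v-k^2u\bar v\right)\mathrm dx+\mathrm ik\int_{\partial\Omega_i}u\bar v\,\mathrm ds .
\]
The local spaces of bubble functions and of discrete Helmholtz harmonic functions are
\[
V_{h,i}^0:=\{w\in V_{h,i}:w|_{\partial\Omega_i}=0\},\qquad
V_i^\partial:=\{v\in V_{h,i}:a_i(v,w)=0\ \ \forall w\in V_{h,i}^0\}.
\]
We identify a bubble with its extension by zero, which belongs to $V_h$. The boundary terms vanish when one argument is a bubble, so
\begin{equation}\label{eq:sym}
a(v,w)=a_i(v,w)=\overline{a_i(w,v)}=\overline{a(w,v)},\qquad\forall v\in V_h,\ w\in V_{h,i}^0 .
\end{equation}
Since $\Omega_i$ lies in a slab of width $\bar d$, Friedrichs' inequality and $k\bar d\le\frac12$ give
\begin{equation}\label{eq:friedrichs}
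\normL{w}{\Omega_i}\le\bar d\,\normL{\nabla w}{\Omega_i}
\quad\text{and}\quad
a_i(w,w)\ge\tfrac12\normL{\nabla w}{\Omega_i}^2,\qquad\forall w\in V_{h,i}^0 .
\end{equation}

\begin{lemma}[Solvability of the local problems]\label{lem:local}
Under Assumption \ref{ass}, $V_{h,i}=V_{h,i}^0\oplus V_i^\partial$ and $A_i$ is invertible.
\end{lemma}

\begin{proof}
By \eqref{eq:friedrichs}, for each $v\in V_{h,i}$ there is exactly one bubble $b$ with $a_i(b,w)=a_i(v,w)$ for all $w\in V_{h,i}^0$, that is, with $v-b\in V_i^\partial$. This is the splitting. If $A_iv=0$, then $v\in V_i^\partial$ and $k\normL{v}{\partial\Omega_i}^2=\Im a_i(v,v)=0$. Hence $v\in V_i^\partial\cap V_{h,i}^0=\{0\}$.
\end{proof}

For $v\in V_{h,i}$, let $R_i^Tv$ and $\Rt v$ be the functions in $V_h$ that take the values $v(x)$ and $\chi_i(x)v(x)$, respectively, at the nodes $x\in\overline\Omega_i$, and vanish at all other nodes. Thus $R_i^Tw=w$ for bubbles, and \eqref{eq:chi} gives
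\begin{equation}\label{eq:pou}
\sum_{i=1}^N\Rt(v|_{\Omega_i})=v,\qquad\forall v\in V_h .
\end{equation}

\begin{lemma}[Weighted prolongation of bubbles]\label{lem:stable}
Under Assumption \ref{ass}, there is $C_\chi\ge1$, depending only on $C_{\mathrm G}$, $C_{\mathrm{ov}}$ and the shape regularity of $\mathcal T_h$, such that
\[
\Rt w\in V_{h,i}^0\quad\text{and}\quad\|\Rt w\|_{V(\Omega_i)}\le C_\chi\normL{\nabla w}{\Omega_i},\qquad\forall w\in V_{h,i}^0 .
\]
\end{lemma}

\begin{proof}
The function $\Rt w$ vanishes at every node outside the open set $\Omega_i$, so it is a bubble. On an element $T\subset\overline\Omega_i$, let $c\in[0,1]$ be the value of $\chi_i$ at one vertex. At every vertex $x$ of $T$ we have $|(\Rt w-cw)(x)|\le C_{\mathrm G}\delta^{-1}\operatorname{diam}(T)|w(x)|$. Scaling to the reference element gives $\normL{\nabla(\Rt w-cw)}{T}\lesssim\delta^{-1}\normL{w}{T}$. Summing over $T$ and applying \eqref{eq:friedrichs} to both $\Rt w$ and $w$, we obtain
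\[
\|\Rt w\|_{V(\Omega_i)}\le2\normL{\nabla\Rt w}{\Omega_i}
\lesssim\normL{\nabla w}{\Omega_i}+\delta^{-1}\normL{w}{\Omega_i}
\le(1+C_{\mathrm{ov}})\normL{\nabla w}{\Omega_i}.\qedhere
\]
\end{proof}

\subsection{The one-level and two-level preconditioners}

Let $V_{h,0}\subset V_h$ be the coarse space of Section \ref{sec:coarse}, and let $R_0^T$ be its inclusion into $V_h$. Denote by $R_i$ the dual of $R_i^T$ for $0\le i\le N$. The coarse operator $A_0:=R_0AR_0^T$ represents $a(\cdot,\cdot)$ on $V_{h,0}$. The RAS-imp and EMs-HS preconditioners are
\[
\Br:=\sum_{i=1}^N\Rt A_i^{-1}R_i,\qquad
\Bh:=\Br+R_0^TA_0^{-1}R_0\,(I-A\Br),
\]
where the second is defined once $A_0$ is known to be invertible. In that case $Q_0:=A_0^{-1}R_0A$ is the identity on $V_{h,0}$, and
\begin{equation}\label{eq:factor}
I-\Bh A=(I-R_0^TQ_0)(I-\Br A).
\end{equation}
The range of the second factor is contained in the space
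\[
V^\partial:=\sum_{i=1}^N\Rt V_i^\partial ,
\]
as observed in \cite{HuLi}.

\begin{lemma}[The one-level error]\label{lem:range}
Under Assumption \ref{ass}, $(I-\Br A)v\in V^\partial$ for every $v\in V_h$.
\end{lemma}

\begin{proof}
Put $Q_i:=A_i^{-1}R_iA$. For a bubble $w$, \eqref{eq:sym} gives $a_i(Q_iv,w)=a(v,R_i^Tw)=a_i(v,w)$. Hence $v|_{\Omega_i}-Q_iv\in V_i^\partial$. By \eqref{eq:pou}, $(I-\Br A)v=\sum_i\Rt(v|_{\Omega_i}-Q_iv)$.
\end{proof}

\section{The edge multiscale coarse space}\label{sec:coarse}

The boundary $\partial\Omega_i$ is divided into edges or faces $\Gamma_i^j$, each an affine image of $[0,1]^{d-1}$. The level-$\ell$ grid on $\Gamma_i^j$ is the image of the uniform grid of spacing $2^{-\ell}$. The hierarchical basis functions up to level $\ell$ span the space $V_\ell(\Gamma_i^j)$ of continuous piecewise linear (or bilinear) functions on this grid, which has one degree of freedom per grid point.

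As in \cite[Section 4.2]{FGLW}, the construction requires that the fine mesh refine these grids. Thus $\Gamma_i^j$ is a union of fine facets, its level-$\ell$ grid points are nodes of $\mathcal T_h$, and $V_\ell(\Gamma_i^j)\subset V_h|_{\Gamma_i^j}$. The local edge space is
\[
E_{i,\ell}:=\{\psi\in C(\partial\Omega_i):\psi|_{\Gamma_i^j}\in V_\ell(\Gamma_i^j)\text{ for all }j\}\subset V_{h,i}|_{\partial\Omega_i}.
\]
By Lemma \ref{lem:local}, every $\psi\in V_{h,i}|_{\partial\Omega_i}$ is the trace of exactly one function $\mathcal L_{h,i}^{-1}\psi\in V_i^\partial$. The coarse space is
\begin{equation}\label{eq:coarse}
V_{h,0}:=\sum_{i=1}^N\Rt\mathcal L_{h,i}^{-1}(E_{i,\ell})\subset V^\partial .
\end{equation}

\section{Convergence analysis}\label{sec:conv}

In view of \eqref{eq:factor} and Lemma \ref{lem:range}, it suffices to show that $V_{h,0}=V^\partial$ and that $a(\cdot,\cdot)$ is nondegenerate on this space. The next two lemmas serve these two purposes.

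\subsection{Completeness of $V_{h,0}$}

\begin{lemma}[The top level contains all traces]\label{lem:complete}
Let Assumption \ref{ass} hold and let $\ell=\lfloor\log_2(\bar d/h)\rfloor$. Then $V_{h,0}=V^\partial$.
\end{lemma}

\begin{proof}
Fix $\Gamma=\Gamma_i^j$. Each cell of the level-$(\ell+1)$ grid on $\Gamma$ has diameter at most $2^{-\ell-1}\bar d<h$, and one of its vertices is a level-$\ell$ grid point. So every fine node on $\Gamma$ is at distance less than $h$ from a level-$\ell$ grid point. That point is itself a fine node, and therefore the two coincide. Consequently the nested spaces $V_\ell(\Gamma)\subset V_h|_\Gamma$ have the same dimension and are equal. It follows that $E_{i,\ell}=V_{h,i}|_{\partial\Omega_i}$, and hence $\mathcal L_{h,i}^{-1}(E_{i,\ell})=V_i^\partial$ in \eqref{eq:coarse}.
\end{proof}

\subsection{Functions orthogonal to $V^\partial$}

\begin{lemma}[Friedrichs inequality on the subdomain scale]\label{lem:key}
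Let Assumption \ref{ass} hold and let $A$ be invertible. If $u\in V_h$ satisfies $a(u,v)=0$ for all $v\in V^\partial$, then
\[
\normL{u}{\Omega}\le2\Lambda C_\chi\bar d\,\|u\|_V .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:friedrichs}, for each $i$ there is a bubble $b_i\in V_{h,i}^0$ such that
\begin{equation}\label{eq:bi}
a_i(b_i,w)=a(u,\Rt w)
\end{equation}
for all $w\in V_{h,i}^0$. The same identity holds for $w\in V_i^\partial$. Indeed, its left side is then $\overline{a_i(w,b_i)}=0$, and its right side vanishes because $\Rt w\in V^\partial$. By Lemma \ref{lem:local}, \eqref{eq:bi} holds for every $w\in V_{h,i}$.

Take $w=v|_{\Omega_i}$ with $v\in V_h$, and sum over $i$. By \eqref{eq:sym} and \eqref{eq:pou}, this gives $a(\sum_ib_i,v)=a(u,v)$ for all $v\in V_h$. Since $A$ is invertible,
\[
u=\sum_{i=1}^Nb_i .
\]

Next take $w=b_i$. As $\Rt b_i$ is a bubble, no boundary term appears, and \eqref{eq:friedrichs}, the Cauchy--Schwarz inequality and Lemma \ref{lem:stable} yield
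\[
\tfrac12\normL{\nabla b_i}{\Omega_i}^2\le|a(u,\Rt b_i)|\le C_\chi\|u\|_{V(\Omega_i)}\normL{\nabla b_i}{\Omega_i}.
\]
Thus $\normL{b_i}{\Omega_i}\le\bar d\,\normL{\nabla b_i}{\Omega_i}\le2C_\chi\bar d\,\|u\|_{V(\Omega_i)}$. Using the finite overlap twice, we conclude that
\[
\normL{u}{\Omega}^2\le\Lambda\sum_{i=1}^N\normL{b_i}{\Omega_i}^2\le(2\Lambda C_\chi\bar d)^2\|u\|_V^2 .\qedhere
\]
\end{proof}

\subsection{Contractivity of $I-\Bh A$}

\begin{theorem}[Contractivity of the EMs-HS iteration]\label{thm:main}
In the setting of Sections \ref{sec:fem}--\ref{sec:coarse}, let $k\ge1$ and $\bar d\le C_{\mathrm{ov}}\delta$. Suppose that
\[
\bar d=c_0k^{-1}\ \text{ with }\ 0<c_0\le\frac1{4\Lambda C_\chi},\qquad h^2k^3\le C_0,\qquad h\ge k^{-3},
\]
and that $\ell$ is given by \eqref{eq:level}. Then $A_0,A_1,\dots,A_N$ are invertible and
\[
I-\Bh A=0 .
\]
In particular, $\|I-\Bh A\|\le\rho$ for every $\rho\in(0,1)$.
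\end{theorem}

\begin{proof}
Since $c_0\le\frac14$, Assumption \ref{ass} holds. Theorem \ref{thm:fine} and Lemma \ref{lem:local} show that $A$ and $A_1,\dots,A_N$ are invertible. From $h\ge k^{-3}$ and $\bar d\le k^{-1}$ we get
\begin{equation}\label{eq:branch}
\bar d/h\le k^2\le\bar d^{-2}.
\end{equation}
Hence \eqref{eq:level} reduces to $\ell=\lfloor\log_2(\bar d/h)\rfloor$, and $V_{h,0}=V^\partial$ by Lemma \ref{lem:complete}.

Let $u\in V_{h,0}$ satisfy $A_0u=0$. Then $a(u,v)=0$ for all $v\in V^\partial$, and in particular $a(u,u)=0$. By \eqref{eq:garding} and Lemma \ref{lem:key},
\[
\|u\|_V^2=2k^2\normL{u}{\Omega}^2\le8(\Lambda C_\chi c_0)^2\|u\|_V^2\le\tfrac12\|u\|_V^2 .
\]
So $u=0$, and $A_0$ is invertible. Finally, $I-\Br A$ maps $V_h$ into $V^\partial=V_{h,0}$ by Lemma \ref{lem:range}, and $I-R_0^TQ_0$ vanishes on $V_{h,0}$. The product \eqref{eq:factor} is therefore zero.
\end{proof}

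\begin{remark}[Comparison of the hypotheses]\label{rem:compare}
Theorem \ref{thm:main} gives \cite[Theorem 6]{FGLW} with $C=k_0=1$, and hence with any larger constants. Three points of that statement deserve comment.
\begin{enumerate}
\item[(i)] The first entry of \eqref{eq:level} is printed in \cite{FGLW} as $2\lceil\log_2\bar d\rceil$, which is negative for large $k$. The inequality $2^{-\ell/2}\le c_0k^{-1}$ in the proof there shows that $\bar d^{-1}$ is meant. By \eqref{eq:branch}, our proof works for any first entry that is at least $2\log_2k$.

\item[(ii)] As in \cite{FGLW}, the condition $h\lesssim k^{-3/2}$ is used in the form $h^2k^3\le C_0$. We need it only to know that $A$ is invertible. This is necessary for contraction, because $I-\Bh A$ fixes every element of $\ker A$. On the meshes of Remark \ref{rem:lattice}, the condition can be dropped.

\item[(iii)] The normalization of $h$ as the grid spacing matters only in Lemma \ref{lem:complete}. The proof in \cite{FGLW} also invokes the equality of the two trace spaces at the top level, through \cite[Remark 3]{FGLW}. The lemma remains true if $h$ is instead the common diameter of the elements and each $\Omega_i$ is a box or a triangle divided uniformly into $n_i^d$ cells similar to it. In that case the number of fine intervals along a side of $\Gamma_i^j$ is at most $n_i\le\bar d/h<2^{\ell+1}$. Being a multiple of $2^\ell$, it equals $2^\ell$.
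\end{enumerate}
\end{remark}

\begin{remark}[The role of the approximation estimates]
No case of contraction is lost by omitting the approximation estimates of \cite{FGLW}. They bound $\|I-\Bh A\|$ by a constant multiple of $(k\bar d)^{-3/2}(kh)^{-1/2}2^{-\ell/2}$. Since $2^\ell\le\bar d/h$, this quantity is at least $(k\bar d)^{-2}=c_0^{-2}$, and no choice of $k$, $h$ or $\ell$ makes it small. In that proof too, smallness comes from replacing $2^{-\ell/2}$ by zero at the top level.
\end{remark}

\section{Conclusion}

Under the hypotheses of \cite[Theorem 6]{FGLW}, the edge multiscale space contains the whole one-level error and the coarse problem is solvable, so the EMs-HS preconditioner is the exact inverse of $A$. Beyond the solvability of the fine problem, the proof needs only linear algebra, Friedrichs' inequality and one scaling estimate. It does not apply when the edge spaces are proper subspaces of the fine trace spaces. In particular, the rapid convergence observed in \cite{FGLW} at the levels $\ell=0$ and $\ell=1$ is explained neither by the original theorem nor by the present proof.

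\end{document}
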